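# Federated Hyperparameter Tuning for the Price of One Run: Guarantees, Barriers, and How Many Models to Share

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight-sharing methods such as FedEx aim to tune the hyperparameters of local training within a single federated run. We prove that this aim can be met for objectives that are jointly convex, or only star-convex, in the weights and hyperparameters. The server learns $d$ weights from gradients, and $p$ continuous hyperparameters from one noisy validation loss per client. We give an efficient method whose regret is $1+\varepsilon$ times the bound for SGD *given the right hyperparameters*, plus an additive tuning cost that does not grow with the model. With enough clients per round, the minimax regret is the same with and without tuning, including the leading constant. The method sends affine combinations of $p+1$ shared models, and this number is exact: against adaptive losses, any method that combines at most $p$ models has regret $\Omega(\tau^{2/3})$ over $\tau$ rounds, rather than $\tilde O(\sqrt\tau)$. Finally, methods that train configurations separately, such as successive halving, can need $\Omega(p)$ times as many rounds.

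## 1 Introduction

In federated learning (FL), even one training run can exhaust the communication budget. Khodak et al. [1] therefore proposed FedEx, which sends one shared model to the clients, lets each try a random configuration, and updates the model and the configuration distribution together. The hope is that tuning then costs about as much as training once. Their experiments support the approach, but their theorem concerns a single step-size and uses each client's exact optimum. Three questions remain:

1. **The price of tuning:** Can many hyperparameters be tuned at a cost that is *added* to that of one training run, rather than multiplying it?
2. **The need for sharing:** Could a good scheduler of separate runs do as well?
3. **The amount of sharing:** Is one shared model enough, and if not, how many are needed?

We answer all three in the online model of Section 2, which retains the asymmetry behind FedEx: clients report a gradient for the weights, but only a loss value for the hyperparameters.

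Section 3 introduces `FedPlane`, which replaces the shared model by an affine function of the configuration. Suppose that gradients are bounded by $G$, losses by $b$, and the norm of the best weights by $D$. In Section 4 we show that for each fixed $\varepsilon>0$, the regret with one client per round is at most

$$(1+\varepsilon)\,GD\sqrt\tau+\tilde O\big(bp^2\sqrt\tau\big)+O(GD).$$

Here $GD\sqrt\tau$ is the classical bound for SGD with nothing to tune. No factor of $p$ or $\log\tau$ multiplies it. With $B$ clients per round from a fixed population, the tuning term shrinks by $\sqrt B$, and for large $B$ we obtain the exact leading constant of the minimax regret.

Section 5 gives the barriers. Separate training incurs regret $\Omega(GD\sqrt{p\tau})$. Sharing $p$ or fewer models rules out $\sqrt\tau$ regret altogether.

**Related Work.** The analysis in [1] builds on the ARUBA framework [2]. Their feedback model differs from ours, and neither theorem contains the other. Making weights a function of the hyperparameters is the idea of hypernetwork tuning [4], and a locally affine function is used in self-tuning networks [5]. Several supernets are used in few-shot architecture search [6]. These works do not bound regret.

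Without weights, our problem is bandit convex optimization. The spherical estimator of [7] gives $\tau^{3/4}$ regret. After a long line of work [8–11], the best bound in dimension $n$ is $\tilde O(n^{3/2}\sqrt\tau)$ [12, 13], against a lower bound of $\tilde\Omega(n^{4/3}\sqrt\tau)$ [14]. Applied directly to our problem, these methods pay for $n=p+d$. Offline mixed-oracle methods [15] nest one solver inside another, so that their costs multiply.

We borrow several tools: estimation by the divergence theorem [7], Newton steps on estimated quadratics [10–12], restarts paid for by negative regret [8, 9, 11], and shallow cuts [18]. Star-convexity comes from [16], and its zeroth-order optimization was studied in [17]. We claim no better rate for the problem without weights. Our contributions are the additive bound with its sharp constant, the threshold at $p+1$ models, and the separation from separate training.

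## 2 Federated Hyperparameter Optimization

This section specifies the protocol, the objectives, and the baselines.

**Personalized FL as an Online Problem.** The objective of FedEx is the expected validation loss $f(c,w)$ of a client that starts from weights $w\in\mathbb R^d$ and trains locally with configuration $c$. We rescale the search space to $\mathcal C=[-1,1]^p$. The server competes with weights of norm at most $D$, and may send any $x=(c,w)$ in

$$\mathcal X=\mathcal C\times\{w:\|w\|\le 2D\}.$$

Round $t=1,\dots,\tau$ has an objective $f_t:\mathcal X\to[0,b]$. It may depend on the *past*, meaning all messages and random draws before round $t$. On a neighborhood of $\mathcal X$, it is either continuously differentiable or convex. In the convex case, $\nabla f_t$ denotes a measurable choice of subgradient.

The server sends $x_{ti}\in\mathcal X$ to clients $i=1,\dots,B$. Client $i$ returns a loss $\hat f_{ti}\in[0,b]$ and a vector $\hat g_{ti}\in\mathbb R^d$ of norm at most $G$. Given the past and the points sent, replies are independent across clients, with means $f_t(x_{ti})$ and $\nabla_w f_t(x_{ti})$. No derivative in $c$ is observed. The regret against a fixed point $x^*$ is

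$$R_\tau=\mathbb E\sum_{t=1}^\tau\Big(\frac1B\sum_{i=1}^B f_t(x_{ti})-f_t(x^*)\Big).$$

Let $L\le G$ bound $\|\nabla_w f_t\|$, and define

$$G_B^2=(1-1/B)L^2+G^2/B,\qquad \Gamma=G_BD\sqrt\tau .$$

The quantity $\Gamma$ is the standard regret bound for projected minibatch SGD when the configuration is given. It is our measure of one training run.

**Star-Convex Objectives.** Call $x^*=(c^*,w^*)\in\mathcal X$ *admissible* if $\|w^*\|\le D$ and, almost surely,

$$f_t(x^*)\ge f_t(x)+\langle\nabla f_t(x),x^*-x\rangle\qquad\text{for all }t\text{ and all }x\in\mathcal X.\tag{1}$$

We also fix $K\ge1$ such that $\langle\nabla f_t(x),x'-x\rangle\le Kb$ for all $x,x'\in\mathcal X$. Only $\log K$ enters our bounds. For jointly convex losses, (1) holds at every $x^*$ and we may take $K=1$.

The problem is *stationary* if all $f_t$ equal a fixed $f$ and $x^*$ minimizes $f$ over $\mathcal X$. This models clients drawn independently from a fixed population. A uniformly chosen point among those sent then has expected excess loss $R_\tau/\tau$.

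The regret upper bounds optimized in [1, 2] are jointly convex in the initialization and the step-size. The personalized loss itself need not be, which is why we work with (1). As an example, consider least-squares clients with bounded data:

- A client has optimum $u$, design $X\in\mathbb R^{m\times d}$, and labels $Xu+\nu$, where $\mathbb E[u\mid X]=\bar u$ and $\mathbb E[\nu\mid X]=0$.
- The matrix $\hat\Sigma=X^\top X/m$ satisfies $\|\hat\Sigma\|\le A$, and $\|\bar u\|\le D$.
- Local training is one gradient step on half the mean squared error, with a separate step-size for each of $p$ blocks of coordinates.
- Validation uses fresh isotropic features and independent centered noise.

**Proposition 2.1.** *If the step-sizes range over $[0,1/(3A)]^p$, the expected validation loss has an admissible minimizer. It need not be jointly convex.*

**Baselines.** We compare against two classes of methods.

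A method is *isolated* if the weights it sends with a configuration $c$ lie in the span of the gradients previously returned for that same $c$. This covers random search, successive halving, Hyperband [3], and Bayesian optimization, when each run starts at zero and uses projected SGD with any step-sizes and momentum.

A method *mixes $s$ models* if, in each round, the weights it sends lie in the affine hull of $s$ vectors determined by the past. FedEx mixes one model, and so does FedEx wrapped in successive halving.

## 3 Weight-Sharing along a Plane

If the best weights depend on $c$, then perturbing $c$ at fixed weights incurs loss from the mismatch alone. `FedPlane` moves the weights along with the configuration, and learns how to do so from the same gradients that train the model.

**The Shared Plane.** The method has an accuracy parameter $\varepsilon\in(0,1/10]$ and a budget $\Xi>0$, which is set in Theorem 4.1. Define

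$$N=\frac{16pK\tau}{\varepsilon},\qquad \kappa=1+\frac\varepsilon p,\qquad \Lambda=\frac{32\kappa p^2\log N}{\varepsilon^2},$$

$$\gamma=\frac{D^2}{\Gamma+\Xi},\qquad \alpha=\frac{(\varepsilon\Lambda/p)^2}{\Xi},\qquad \rho=\frac{4\sqrt\Xi}{\varepsilon},\qquad \eta=\frac1{8\rho\sqrt\alpha}.$$

The state consists of a center $\bar x=(\bar c,\bar w)$, an anchor $a\in\mathbb R^{p+d}$, and a positive definite matrix $P$ whose weight block is always $P_{ww}=I/\gamma$. Put $M=-\gamma P_{wc}$ and $S=P_{cc}-\gamma P_{cw}P_{wc}$. A point $x=(c,w)$ has local coordinates

$$y(x)=(\alpha S)^{1/2}(c-\bar c),\qquad r(x)=w-\bar w-M(c-\bar c).$$

Writing $\|v\|_P^2=v^\top Pv$, we have

$$\|x-\bar x\|_P^2=\|y\|^2/\alpha+\|r\|^2/\gamma.\tag{2}$$

Let $x(z)$ be the point with $y=z$ and $r=0$. The server only sends points $x(z)$ with $\|z\|\le1$. Their weights are $\bar w+M(c-\bar c)$, so the method mixes $p+1$ models.

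**Client Reports.** A *report* is a pair of affine maps $\ell:\mathbb R^{p+d}\to\mathbb R$ and $J:\mathbb R^{p+d}\to\mathbb R^p$. For each client, the server independently draws $z$ uniformly from the unit sphere with probability $\varepsilon$, and uniformly from the unit ball otherwise. It converts the reply $(\hat f,\hat g)$ at $x(z)$ into the report

$$
\begin{aligned}
\text{sphere:}\quad&\ell=\frac p\varepsilon\,\hat f\,\big(\langle z,y\rangle-1\big),&&J=z\ell,\\
\text{ball:}\quad&\ell=\frac{(p+1)\hat f+\langle\hat g,r\rangle}{1-\varepsilon},&&J=z\ell+\frac{\hat f\,(z-y)}{1-\varepsilon}.
\end{aligned}\tag{3}
$$

For any $\|\xi\|\le1$, the function $\ell+\langle\xi,J\rangle$ is an unbiased estimate of a weighted average of tangent planes of $f_t$ (Lemma A.1). By (1), this average is at most $f_t(x^*)$ at $x^*$.

**Cut Reports.** Suppose that $x(z_0)=(c_0,w_0)\notin\mathcal X$ for some $\|z_0\|\le1$. If a coordinate of $c_0$ exceeds 1 in absolute value, let $n$ be the corresponding signed coordinate vector. Otherwise let $n=(0,w_0/\|w_0\|)$. Write $\langle n,x-\bar x\rangle=\langle n_y,y\rangle+\langle n_r,r\rangle$. Without contacting a client, the server forms

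$$\ell(x)=\frac{\langle n,x-\bar x\rangle-2\|n_y\|}{250\,\alpha\,(\|n_y\|+D\|n_r\|)},\qquad J(x)=\frac{2n_y}{\|n_y\|}\,\ell(x),\tag{4}$$

with $J=0$ if $n_y=0$.

**The `FedPlane` Method.** A report defines two quadratics with the same Hessian:

$$
\begin{aligned}
q(x)&=\tfrac12\|x-\bar x\|_P^2+\ell(x)+\eta\langle y(x),J(x)\rangle,\\
q_a(x)&=\tfrac12\|x-a\|_P^2+\eta\langle y(x)-y(a),J(x)\rangle.
\end{aligned}
$$

The first moves the center, rotates the plane, and reshapes the exploration region. The second is used only to decide when to restart. Since $y$ depends only on $c$, the block $P_{ww}$ never changes. The weights therefore keep essentially the step-size that SGD would use with nothing to tune.

> **Algorithm 1: `FedPlane`**
>
> Initialize $\bar x=a=0$ and $P=P_0:=\operatorname{diag}\big((\Xi/p)I_p,\ I_d/\gamma\big)$.
>
> For rounds $t=1,\dots,\tau$:
> 1. While $\{x(z):\|z\|\le1\}\not\subseteq\mathcal X$, call `Update` on a cut report (4).
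> 2. For each client $i=1,\dots,B$, draw $z_i$, send $x(z_i)$, and form the report (3).
> 3. Call `Update` on the average of these $B$ reports.
>
> `Update`$(\ell,J)$: Set $(\bar x,a,P)\leftarrow(\arg\min q,\ \arg\min q_a,\ \nabla^2q)$. If now $\|\bar x-a\|_P>\rho/2$, reset the state to $(0,0,P_0)$.

The state takes $p+2$ vectors of length $d$ and $O(p^2)$ further numbers. Averaging the reports takes $O(Bp(p+d))$ arithmetic operations, and an update takes $O(p^2(p+d))$ by block elimination. The containment test consists of $p$ coordinate checks and one trust-region subproblem in $p$ variables.

**Limitations of `FedPlane`.** The method needs an unbiased gradient with respect to the initialization, as supplied by MAML [20]. The model difference used by FedAvg is in general only a surrogate for this gradient. The hyperparameters must be continuous, and the bounds of Section 2 must be known. Our constants are large, and we make no empirical claims.

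## 4 Theoretical Analysis of the Price of Tuning

Our main result is that the costs of training and tuning add.

**Theorem 4.1.** *Let $x^*$ be admissible and let $\varepsilon\in(0,1/10]$.*

*(a) With $\Xi=\varepsilon\Gamma+GD+\Lambda b\sqrt\tau$, Algorithm 1 satisfies*

$$R_\tau\le\Gamma+17\,\Xi=(1+17\varepsilon)\,G_BD\sqrt\tau+O\Big(\frac{bp^2\sqrt\tau\log N}{\varepsilon^2}+GD\Big).$$

*(b) If the problem is stationary, then with $\Xi=\varepsilon\Gamma+GD+\Lambda b\sqrt{\tau/B}+\Lambda^2b/\varepsilon$ it satisfies*

$$R_\tau\le\Gamma+35\,\Xi=(1+35\varepsilon)\,G_BD\sqrt\tau+O\Big(\frac{bp^2\log N}{\varepsilon^2}\sqrt{\frac\tau B}+\frac{bp^4\log^2N}{\varepsilon^5}+GD\Big).$$

*In both cases the expected total number of cuts is at most $\operatorname{poly}(p,1/\varepsilon,\log N)\sqrt\tau$.*

The proof is in Appendix A. It uses one potential function, with no concentration inequalities. The main difficulty is that the quadratic term of the update is justified only for comparators near the center. The anchor lets the potential grow linearly at long range, which keeps the tangent-plane weights positive for every comparator.

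Tuning is thus negligible in two regimes. In the first, the model is hard to train compared with the range of the loss, so that $G_BD\gg bp^2\log N$. In the second, many clients take part in each round. There we can identify the minimax regret exactly to first order.

**Theorem 4.2.** *Fix $p$, $D$, and $G=L$, and let $b=4LD$. Consider stationary jointly convex problems, taking the worst case over $d$. If $\tau\to\infty$ and $B/\log^2\tau\to\infty$, the minimax regret is*

$$(1+o(1))\,LD\sqrt\tau,$$

*whether or not the server is told an optimal configuration in advance.*

The upper bound follows from Theorem 4.1(b). The lower bound uses Nemirovski's construction for parallel optimization [19], which we include in Appendix B to verify the constant.

## 5 Comparison with the Baselines

We now show that neither class of baselines can match Theorem 4.1. Both results take $B=1$ and $L=G$, use jointly convex losses, and are proved in Appendix B.

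**Theorem 5.1.** *Let $\tau\ge p\max\{1,(GD/b)^2\}$ and $d>\tau$. For every isolated method there is a stationary problem on which*

$$R_\tau\ge GD\sqrt{p\tau}/220 .$$

*This holds even if validation losses are noiseless.*

When $GD\gg bp^2\log N$, `FedPlane` has regret $O(GD\sqrt\tau)$. Isolated methods then need $\Omega(p)$ times as many rounds to guarantee the same average excess loss, however they choose and stop their runs.

**Theorem 5.2.** *Let $b=G=D=1$ and $d\ge p$. For every method that mixes at most $p$ models, there are adaptively chosen losses and an admissible comparator for which*

$$R_\tau\ge\frac{\tau^{2/3}}{16p^2}.$$

For fixed $p$, Theorem 4.1(a) gives $O(\sqrt\tau\log\tau)$ regret on these same problems with $p+1$ models. Hence **$p+1$ is the smallest number of mixed models that permits $\tilde O(\sqrt\tau)$ regret.** In particular, no choice of configuration distribution or step-sizes gives FedEx this rate in our model, even for one hyperparameter. The lower bound uses adaptivity across rounds, and we do not claim it for stationary problems.

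## 6 Conclusion

For star-convex objectives, weight-sharing can tune many hyperparameters for the price of one training run plus an additive cost. Separate runs cannot do this, and against adaptive losses the shared object must be a plane spanned by $p+1$ models. The best dependence of the tuning term on $p$ remains open: our $p^2$ is a factor $\sqrt p$ above the best bound known without weights [12, 13]. It would also be useful to allow the biased updates of FedAvg, and to remove the need to know $G$ and $D$.

## References

[1] M. Khodak, R. Tu, T. Li, L. Li, M.-F. Balcan, V. Smith, A. Talwalkar. Federated hyperparameter tuning: Challenges, baselines, and connections to weight-sharing. NeurIPS, 2021.

[2] M. Khodak, M.-F. Balcan, A. Talwalkar. Adaptive gradient-based meta-learning methods. NeurIPS, 2019.

[3] L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, A. Talwalkar. Hyperband: A novel bandit-based approach to hyperparameter optimization. JMLR, 2018.

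[4] J. Lorraine, D. Duvenaud. Stochastic hyperparameter optimization through hypernetworks. Preprint, 2018.

[5] M. MacKay, P. Vicol, J. Lorraine, D. Duvenaud, R. Grosse. Self-tuning networks. ICLR, 2019.

[6] Y. Zhao, L. Wang, Y. Tian, R. Fonseca, T. Guo. Few-shot neural architecture search. ICML, 2021.

[7] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting. SODA, 2005.

[8] E. Hazan, Y. Li. An optimal algorithm for bandit convex optimization. arXiv:1603.04350.

[9] S. Bubeck, R. Eldan, Y. T. Lee. Kernel-based methods for bandit convex optimization. arXiv:1607.03084.

[10] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.

[11] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.

[12] A. Bakhtiari, K. Jamieson, T. Lattimore, L. Ratliff. Adversarial bandit convex optimization with $d^{3/2}\sqrt n$ regret. arXiv:2611.33531.

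[13] L. He, L. Zhang. Efficient algorithms for bandit convex optimization on general convex bodies. arXiv:2612.04942.

[14] N. Rajaraman, Y. Han. The price of hidden curvature: Improved lower bounds for bandit convex optimization. arXiv:2607.18652.

[15] E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. 2021.

[16] Y. Nesterov, B. Polyak. Cubic regularization of Newton method and its global performance. Mathematical Programming, 2006.

[17] J. C. H. Lee, P. Valiant. Optimizing star-convex functions. FOCS, 2016.

[18] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. Journal of Complexity, 1994.

[20] C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.

## A Proof of Theorem 4.1

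Set $\beta=\Xi/(2p\log N)$. For both choices of $\Xi$, the definitions give

$$\Xi\ge\max\{\varepsilon\Gamma,\,GD,\,\Lambda b\},\qquad 2\eta\alpha\beta=\kappa,\qquad \eta\le1,\qquad \beta\le\Xi,\qquad \frac\gamma{D^2}\le\frac1\Xi\le\alpha .$$

Write a report in the current local coordinates as

$$\ell=\ell(\bar x)+\langle\ell_y,y\rangle+\langle\ell_r,r\rangle,\qquad J=J_0+J_yy+J_rr.$$

Its *size* is $\sigma=\sigma_c+\sigma_w+\sigma_m$, where

$$\sigma_c=\alpha\big(\|\ell_y\|^2+\|J_0\|^2+\|J_y\|_F^2\big),\qquad \sigma_w=\gamma\|\ell_r\|^2,\qquad \sigma_m=\gamma\|J_r\|_F^2.$$

We write $\mathbb E_t$ for expectation given the past at round $t$.

### A.1 What the Reports Estimate

Let $T_z(x)=f_t(x(z))+\langle\nabla f_t(x(z)),x-x(z)\rangle$ be the tangent plane at $x(z)$.

**Lemma A.1.** *A client report satisfies $\ell(\bar x)+\kappa\operatorname{tr}J_y=\hat f$. For every $x$ and $\xi\in\mathbb R^p$ determined by the past,*

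$$\mathbb E_t\big[\ell(x)+\langle\xi,J(x)\rangle\big]=\mathbb E_{\rm ball}\big[(1+\langle\xi,z\rangle)\,T_z(x)\big].$$

*Proof.* The quantity $\ell(\bar x)+\kappa\operatorname{tr}J_y$ equals $(\kappa-1)p\hat f/\varepsilon$ on the sphere and $(p+1-\kappa p)\hat f/(1-\varepsilon)$ on the ball. Both equal $\hat f$.

Put $h(z)=f_t(x(z))$ and $g(z)=\nabla_wf_t(x(z))$. The function $h$ is Lipschitz on the closed unit ball, and for almost every $z$,

$$T_z(x)=h(z)+\langle\nabla h(z),y-z\rangle+\langle g(z),r\rangle .$$

For a smooth vector field $\phi$, the divergence theorem gives

$$\mathbb E_{\rm ball}\langle\nabla h,\phi\rangle=p\,\mathbb E_{\rm sph}[h\langle\phi,z\rangle]-\mathbb E_{\rm ball}[h\operatorname{div}\phi].$$

Apply this to $\phi=y-z$, with divergence $-p$, and to $\phi=z_j(y-z)$, with divergence $y_j-(p+1)z_j$. We obtain

$$
\begin{aligned}
\mathbb E_{\rm ball}T_z&=\mathbb E_{\rm ball}\big[(p+1)h+\langle g,r\rangle\big]+p\,\mathbb E_{\rm sph}\big[h(\langle z,y\rangle-1)\big],\\
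\mathbb E_{\rm ball}[zT_z]&=\mathbb E_{\rm ball}\big[h((p+2)z-y)+z\langle g,r\rangle\big]+p\,\mathbb E_{\rm sph}\big[hz(\langle z,y\rangle-1)\big].
\end{aligned}
$$

By (3), these are $\mathbb E_t\ell(x)$ and $\mathbb E_tJ(x)$. ∎

### A.2 The Potential

Let $H(s)=\max_{0\le u\le\rho}(us-u^2/2)$ be the Huber function. For $Q\ge0$ define $\chi(Q)=(1+\varepsilon)H(\sqrt{2Q})-Q$. This function is concave, with

$$\chi'(Q)=(1+\varepsilon)\min\{1,\rho/\sqrt{2Q}\}-1\in(-1,\varepsilon].$$

Let $\mu$ put mass $1/N$ on each of the $2p$ points $(\pm e_j,0)$, and the remaining mass on $x^*$. Define

$$\psi(x)=\tfrac12\|x-\bar x\|_P^2+\chi\big(\tfrac12\|x-a\|_P^2\big),\qquad W=\int\psi\,d\mu-\beta\log\frac{\det P}{\det P_0},$$

and let $\Delta=\|\bar x-a\|_P$.

**Lemma A.2.** *The initial potential is at most $\Gamma/2+2\Xi$. Any state with $\Delta\le\rho$ satisfies $W\ge\varepsilon\Delta^2/4-2\Xi$. Consequently, resetting a state with $\rho/2<\Delta\le\rho$ does not increase $W$.*

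*Proof.* Initially, on the support of $\mu$,

$$\psi(x)=(1+\varepsilon)H(\|x\|_{P_0})\le\tfrac{1+\varepsilon}2(\Gamma+2\Xi)\le\Gamma/2+2\Xi.$$

For a general state, let $s=\|x-a\|_P$. The triangle inequality gives $\psi(x)\ge\Delta^2/2-s\Delta+(1+\varepsilon)H(s)$. Taking $u=\Delta/(1+\varepsilon)$ in the definition of $H$ yields

$$\psi(x)\ge\frac{\varepsilon\Delta^2}{2(1+\varepsilon)}.$$

So the mass $1-2p/N$ at $x^*$ contributes at least $\varepsilon\Delta^2/4$.

Using $H(s)\ge s\Delta-\Delta^2/2$ instead yields $\psi(x)\ge\varepsilon H(s)\ge\varepsilon(\rho s-\rho^2/2)$. The distances from $a$ to $(e_j,0)$ and to $(-e_j,0)$ sum to at least $2\sqrt{P_{jj}}$. So the other $2p$ points contribute at least

$$\frac\varepsilon N\sum_{j=1}^p\big(2\rho\sqrt{P_{jj}}-\rho^2\big)\ge\frac{8\sqrt\Xi}N\sum_{j=1}^p\sqrt{P_{jj}}-\Xi .$$

By Hadamard's inequality, $P_{ww}=I/\gamma$, and $\log v\le\log N+v/N$,

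$$\beta\log\frac{\det P}{\det P_0}\le2\beta\sum_{j=1}^p\log\sqrt{\frac{pP_{jj}}\Xi}\le\Xi+\frac{\sqrt\Xi}N\sum_{j=1}^p\sqrt{P_{jj}}.$$

These bounds combine to give $W\ge\varepsilon\Delta^2/4-2\Xi$. If $\Delta>\rho/2$, then $W\ge\Xi/\varepsilon-2\Xi\ge\Gamma/2+2\Xi$, because $\Gamma\le\Xi/\varepsilon$ and $\varepsilon\le1/10$. ∎

### A.3 One Update

**Lemma A.3.** *Suppose $\Delta\le\rho/2$. There are vectors $\xi(x)$ of norm at most $1/4$, depending only on the state and on $x$, such that the following holds. For every report of size $\sigma\le16\Xi$, `Update` is well defined, and the new potential $W^+$ satisfies*

$$W^+-W\le\int\big(\ell(x)+\langle\xi(x),J(x)\rangle\big)\,d\mu-\ell(\bar x)-\kappa\operatorname{tr}J_y+\tfrac12\sigma_w+\sigma_c+3\varepsilon\sigma .$$

*Proof.* Let $(\bar x',a',P')$ be the new state before any reset, and let $\psi^{\rm new}$ be its function $\psi$.

*The matrix.* By (2), $P$ is the identity in the coordinates $(y/\sqrt\alpha,r/\sqrt\gamma)$. In these coordinates $P'=I+Z$, where

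$$Z=\begin{pmatrix}\eta\alpha(J_y+J_y^\top)&\eta\sqrt{\alpha\gamma}\,J_r\\ \eta\sqrt{\alpha\gamma}\,J_r^\top&0\end{pmatrix},\qquad \|Z\|_F^2\le4\eta^2\alpha\,\sigma=\frac\sigma{16\rho^2}\le\frac{\varepsilon^2}{16}.$$

Thus $P/(1+\varepsilon)\preceq P'\preceq(1+\varepsilon)P$, and the update is well defined. Since $\log(1+v)\ge v-v^2$ for $|v|\le1/2$,

$$\beta\log\frac{\det P'}{\det P}\ge\beta\operatorname{tr}Z-\beta\|Z\|_F^2\ge\kappa\operatorname{tr}J_y-\frac{\varepsilon^2\sigma}{256}.\tag{5}$$

*The center and anchor.* Let $u=\nabla q(\bar x)$ and $v=\nabla q_a(a)$. Using $\eta\le1$ and $\eta^2\alpha\Delta^2\le1$,

$$
\begin{aligned}
\|u\|_{P^{-1}}^2&=\alpha\|\ell_y+\eta J_0\|^2+\gamma\|\ell_r\|^2\le2\sigma_c+\sigma_w,\\
\|v\|_{P^{-1}}^2&=\eta^2\alpha\|J(a)\|^2\le2\eta^2\alpha\Big(\|J_0\|^2+\Delta^2\big(\alpha\|J_y\|_F^2+\gamma\|J_r\|_F^2\big)\Big)\le2\sigma .
\end{aligned}\tag{6}
$$

The center moves by $-P'^{-1}u$ and the anchor by $-P'^{-1}v$. As $\sigma\le\varepsilon^2\rho^2$, each move has $P'$-norm at most $2\varepsilon\rho$. Hence the new distance between them is at most $(1+\varepsilon)\rho/2+4\varepsilon\rho\le\rho$. By Lemma A.2, a reset cannot increase the potential, so we may ignore it.

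*The comparator.* Completing the square gives

$$
\begin{aligned}
\tfrac12\|x-\bar x'\|_{P'}^2&=q(x)-\ell(\bar x)+\tfrac12\|u\|_{P'^{-1}}^2,\\
\tfrac12\|x-a'\|_{P'}^2&=q_a(x)+\tfrac12\|v\|_{P'^{-1}}^2.
\end{aligned}
$$

Bound $\chi$ by its tangent at $Q=\frac12\|x-a\|_P^2$, and use $\chi'\le\varepsilon$. This yields

$$\psi^{\rm new}(x)-\psi(x)\le\ell(x)-\ell(\bar x)+\langle\xi(x),J(x)\rangle+\tfrac12\|u\|_{P'^{-1}}^2+\tfrac\varepsilon2\|v\|_{P'^{-1}}^2,\tag{7}$$

where

$$\xi(x)=\eta\,y(a)+\eta\big(1+\chi'(Q)\big)\big(y(x)-y(a)\big).$$

We have $\|y(a)\|\le\sqrt\alpha\,\Delta$ and $\|y(x)-y(a)\|\le\sqrt{2\alpha Q}$. Therefore

$$\|\xi(x)\|\le\eta\sqrt\alpha\,\big(\Delta+(1+\varepsilon)\rho\big)\le1/4 .$$

Integrate (7) and subtract (5). By (6), the second-order terms total at most

$$\tfrac{1+\varepsilon}2(2\sigma_c+\sigma_w)+\varepsilon(1+\varepsilon)\sigma+\frac{\varepsilon^2\sigma}{256}\le\tfrac12\sigma_w+\sigma_c+3\varepsilon\sigma.\qquad∎$$

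The reset rule ensures that $\Delta\le\rho/2$ before every call to `Update`.

### A.4 Cuts

**Lemma A.4.** *Each cut decreases $W$ by at least $1/(1000\alpha)$. In particular, step 1 of Algorithm 1 terminates.*

*Proof.* Let $\lambda=1/(250\alpha)$. A point $x$ in the support of $\mu$ has $c\in\mathcal C$ and $\|w\|\le D$. For either choice of $n$, it therefore satisfies $\langle n,x-x(z_0)\rangle\le-D\|n_r\|$. Also $\langle n,x(z_0)-\bar x\rangle\le\|n_y\|$. Hence $\ell(x)\le-\lambda$, and $\|\xi(x)\|\le1/4$ gives

$$\ell(x)+\langle\xi(x),J(x)\rangle\le-\lambda/2.$$

Next, $\operatorname{tr}J_y=-\ell(\bar x)\ge0$, so $-\ell(\bar x)-\kappa\operatorname{tr}J_y\le0$.

The norms of $\ell_y,J_0,J_y,\ell_r,J_r$ are at most $\lambda,4\lambda,2\lambda,\lambda/D,2\lambda/D$, respectively. Since $\gamma/D^2\le\alpha$, the size is $\sigma\le26\alpha\lambda^2\le\Xi$. Lemma A.3 now gives

$$W^+-W\le-\lambda/2+1.3\cdot26\,\alpha\lambda^2\le-\lambda/4.$$

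Termination follows because $W\ge-2\Xi$. ∎

### A.5 Summing over Rounds

Let $\delta_t=\mathbb E_tf_t(x_{t1})-f_t(x^*)$, so that $R_\tau=\mathbb E\sum_t\delta_t$.

*Sizes.* For one client, each of $\ell_y$, $J_0$ and $J_y$ has the form $\hat fV$. Here $V$ depends only on the server's draw, has mean zero, and has Euclidean or Frobenius norm at most $p/\varepsilon$. This is read off from (3), using $\mathbb E_{\rm sph}zz^\top=I/p$. The norms of $\ell_r$ and $J_r$ are at most $G/(1-\varepsilon)$. The averaged report therefore satisfies

$$\sigma_c\le\frac{3\Lambda^2b^2}\Xi\le3\Xi,\qquad \sigma_w+\sigma_m\le\frac{2G^2D^2}{(1-\varepsilon)^2\,\Xi}\le3\Xi,$$

so Lemma A.3 applies.

*The weights.* For one client, $\ell_r$ and $J_r$ each have mean of norm at most $L$ and second moment at most $G^2/(1-\varepsilon)$. Reports of different clients are uncorrelated given the past. Hence both $\mathbb E_t\sigma_w$ and $\mathbb E_t\sigma_m$ are at most $\gamma G_B^2/(1-\varepsilon)$. Since $\gamma G_B^2\tau\le\Gamma$,

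$$\sum_t\mathbb E\big[\tfrac12\sigma_w+3\varepsilon(\sigma_w+\sigma_m)\big]\le\frac{1/2+6\varepsilon}{1-\varepsilon}\,\Gamma\le\frac\Gamma2+8\Xi .$$

*First-order terms.* The weight $1+\langle\xi(x),z\rangle$ in Lemma A.1 is positive and has mean one. By (1), $T_z(x^*)\le f_t(x^*)$. At the other support points of $\mu$, we have $T_z\le2Kb$. So the first-order terms in Lemma A.3 have conditional mean at most

$$-\delta_t+4pKb/N\le-\delta_t+\Xi/\tau.$$

Now sum Lemmas A.3 and A.4 over the run, and bound the initial and final potentials by Lemma A.2. Writing $n_{\rm cut}$ for the number of cuts and $\sigma_{c,t}$ for the value of $\sigma_c$ in step 3 of round $t$, we get

$$R_\tau+\frac{\mathbb E\,n_{\rm cut}}{1000\alpha}\le\Gamma+13\Xi+1.3\sum_t\mathbb E\,\sigma_{c,t}.\tag{8}$$

*Part (a).* The last term of (8) is at most $4\Lambda^2b^2\tau/\Xi\le4\Xi$. Thus $R_\tau\le\Gamma+17\Xi$.

*Part (b).* Since $\mathbb E_tV=0$ and $f\ge f(x^*)$,

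$$\|\mathbb E_t[\hat fV]\|=\big\|\mathbb E_t\big[(f(x(z))-f(x^*))V\big]\big\|\le\frac p\varepsilon\,\delta_t.$$

Averaging over $B$ clients and using $0\le\delta_t\le b$ gives

$$\mathbb E_t\sigma_{c,t}\le\frac{3\Lambda^2}\Xi\Big(\frac{b^2}B+b\,\delta_t\Big).$$

The last term of (8) is therefore at most $4\Xi+4\varepsilon R_\tau$. It follows that

$$R_\tau\le\frac{\Gamma+17\Xi}{1-4\varepsilon}\le\Gamma+35\Xi .$$

*Number of cuts.* In (a), use $R_\tau\ge-b\tau\ge-\Xi\sqrt\tau$ in (8). In (b), use $R_\tau\ge0$. In either case

$$\mathbb E\,n_{\rm cut}\le1000\,\alpha\Xi\,\big(1/\varepsilon+17+\sqrt\tau\big),$$

and $\alpha\Xi=(\varepsilon\Lambda/p)^2$. ∎

## B Proofs of Theorems 4.2, 5.1 and 5.2

### B.1 Proof of Theorem 4.2

Here $G_B=L$ and $K=1$. For fixed $\varepsilon$ we have $\Lambda=O(\log\tau)$, so Theorem 4.1(b) gives $\limsup R_\tau/(LD\sqrt\tau)\le1+35\varepsilon$, uniformly in $d$. Letting $\varepsilon\to0$ proves the upper bound.

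For the lower bound, take uniformly random orthonormal $v_1,\dots,v_\tau\in\mathbb R^d$ and a small $\omega>0$. Define

$$f^{(t)}(w)=L\max\Big\{0,\ \frac D{\sqrt\tau}+\max_{j\le t}\big(\langle v_j,w\rangle-j\omega\big)\Big\}.$$

The objective is $f=f^{(\tau)}$, with exact replies and ties broken by the smallest index. It ignores $c$, takes values in $[0,3LD]$, and vanishes at $w^*=-D\sum_jv_j/\sqrt\tau$.

Consider a modified run in which round $t$ is answered using $f^{(t)}$. A query $w$ of round $t$ then depends on the vectors only through $v_1,\dots,v_{t-1}$. Hence $\mathbb E\langle v_j,w\rangle^2\le4D^2/(d-\tau)$ for $j\ge t$. With probability tending to one as $d\to\infty$, all these inner products are smaller than $\omega/2$ in absolute value.

On this event, at each query of round $t$, every term with $j>t$ is strictly below the term with $j=t$. So the modified and true runs coincide, and every query has loss at least $L(D/\sqrt\tau-(\tau+1)\omega)$. Since $f\ge0$, letting $d\to\infty$ and then $\omega\to0$ shows that the worst-case regret is at least $LD\sqrt\tau$. ∎

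### B.2 Proof of Theorem 5.1

Let $\delta=GD\sqrt{p/\tau}/16$, so that $\delta\le\min\{b,GD\}/16$. Draw $s$ uniformly from the unit sphere of $\mathbb R^p$. Put $h(c)=\langle s,c\rangle/\sqrt p\in[-1,1]$, and let

$$f(c,w)=\delta\Big(1+\max\Big\{-\frac{3+h(c)}4,\ -\frac{\langle e_1,w\rangle}D\Big\}\Big).$$

This function is convex, takes values in $[0,3\delta]$, and is minimized at $x^*=(\operatorname{sign}s,De_1)$. Break ties in the maximum by a fixed rule. In round $t$ the client returns the exact loss and

$$\hat g_t=\nabla_wf(x_t)\pm\tfrac G2e_{t+1},$$

with an independent random sign. This vector has norm at most $G$.

Suppose $c$ has been sent $n<4\tau/p$ times before. The weights now sent with it have the form $w=\sum_ia_i\hat g_{t_i}$, with $n$ terms. The noise directions are orthonormal and $\|w\|\le2D$, so $\|a\|\le4D/G$. Consequently

$$\langle e_1,w\rangle\le\frac\delta D\sqrt n\,\|a\|<\frac D2 .$$

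The second term of the maximum is then strictly the larger, and the reply does not depend on $s$.

At most $k=\lfloor p/4\rfloor$ configurations are sent $4\tau/p$ or more times. Replies for such a configuration depend on $s$ only through $\langle s,c\rangle$. The whole run can thus be simulated from independent randomness and $k$ adaptive linear measurements of $s$. We may take these to be orthonormal and exactly $k$ in number.

Let $\Pi$ be the projection onto the measured directions. By rotation invariance, the measurements are distributed as $k$ fixed coordinates of $s$, and given them the unmeasured component has mean zero. Therefore

$$\mathbb E\,h(c_t)\le\mathbb E\|\Pi s\|\le\sqrt{k/p}\le1/2 .$$

On the other hand, writing $s$ as a normalized Gaussian vector gives $\mathbb E\,h(c^*)=\mathbb E\|s\|_1/\sqrt p\ge\sqrt{2/\pi}$. The regret in round $t$ is at least $\delta(h(c^*)-h(c_t))/4$. Averaged over $s$, the total is at least

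$$\frac{\delta\tau}4\Big(\sqrt{2/\pi}-\frac12\Big)\ge\frac{GD\sqrt{p\tau}}{220},$$

so some $s$ attains this bound. ∎

### B.3 Proof of Theorem 5.2

Let $\tilde w$ denote the first $p$ coordinates of $w$. The affine hull of $p$ points has dimension at most $p-1$. So there are a unit vector $n_t\in\mathbb R^p$ and a number $m_t\in[-2,2]$, both determined by the past, with $\langle n_t,\tilde w_t\rangle=m_t$.

Put $\delta=\tau^{-1/3}/(12p)$. For $\theta\in\{0,\pm e_1,\dots,\pm e_p\}$ define the convex losses

$$f_t^\theta(c,w)=\frac12+\frac{\|c-\tilde w\|}{12\sqrt p}+\delta\langle\theta,n_t\rangle\big(\langle n_t,c\rangle-m_t\big).$$

Both $\|c-\tilde w\|$ and $|\langle n_t,c\rangle-m_t|$ are at most $3\sqrt p$. Hence $f_t^\theta\in[1/4,1]$ and $f_t^0\in[1/2,3/4]$. The client returns a Bernoulli variable with mean $f_t^\theta(x_t)$, together with an exact subgradient in $w$ that does not depend on $\theta$. Let $\mathbb P_\theta$ be the law of the run, including the server's random draws.

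For $\theta\ne0$, use the comparator with $c^*=\tilde w^*=-\theta$ and all other weights zero. Its regret is

$$R^\theta=\frac{Z_\theta}{12\sqrt p}+\delta\,\mathbb E_\theta Y_\theta,$$

where

$$Z_\theta=\mathbb E_\theta\sum_t\|c_t-\tilde w_t\|,\qquad Y_\theta=\sum_t\langle\theta,n_t\rangle\langle n_t,c_t+\theta\rangle .$$

On every run, $|Y_\theta|\le2\sqrt p\,\tau$, and the average of $Y_\theta$ over the $2p$ nonzero values of $\theta$ is $\tau/p$.

Because $m_t=\langle n_t,\tilde w_t\rangle$, the Bernoulli means under $\theta$ and under $0$ differ by at most $\delta\|c_t-\tilde w_t\|$. The chain rule and the bound $\mathrm{kl}(u,v)\le(u-v)^2/(v(1-v))$ give

$$\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_0)\le\frac{16}3\,\delta^2\cdot3\sqrt p\,Z_\theta .$$

By Pinsker's inequality, and then by minimizing over $Z_\theta\ge0$,

$$R^\theta\ge\delta\,\mathbb E_0Y_\theta+\frac{Z_\theta}{12\sqrt p}-4\sqrt p\,\tau\delta^2\sqrt{8\sqrt p\,Z_\theta}\ \ge\ \delta\,\mathbb E_0Y_\theta-384\,p^2\tau^2\delta^4 .$$

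Averaging over $\theta\ne0$, some $\theta$ satisfies

$$R^\theta\ge\frac{\tau^{2/3}}{p^2}\Big(\frac1{12}-\frac1{54}\Big)\ge\frac{\tau^{2/3}}{16p^2}.\qquad∎$$

## C Proof of Proposition 2.1

Condition (1) is unchanged by affine rescaling of $c$, so we let $c$ be the vector of step-sizes. Let $C$ be the corresponding diagonal matrix, and put $Q_c=I-C\hat\Sigma$ and $v=w-\bar u$. After local training, the model's error relative to $u$ is

$$Q_cv+\big[Q_c(\bar u-u)+CX^\top\nu/m\big].$$

The bracket is affine in $c$ and has mean zero given $X$. Hence

$$f(c,w)=F(c,v)+\varphi(c),\qquad F(c,v)=\mathbb E\|Q_cv\|^2,$$

with $\varphi$ convex. If $c^*$ minimizes $\varphi$, then $x^*=(c^*,\bar u)$ minimizes $f$.

On the given range of step-sizes, $\|(Q_c-Q_{c^*})v\|\le\|v\|/3\le\|Q_cv\|/2$. Therefore

$$\langle\nabla F,(c-c^*,v)\rangle=2F+2\,\mathbb E\langle Q_cv,(Q_c-Q_{c^*})v\rangle\ge F .$$

Since $F(c^*,0)=0$, this is (1) for $F$. Adding the tangent inequality for $\varphi$ gives (1) for $f$.

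Finally, take $p=d=1$, $\hat\Sigma=1$, $u=0$, and no noise. Then $f(c,w)=(1-c)^2w^2$. Its Hessian has determinant $-12(1-c)^2w^2$, so $f$ is not convex. ∎
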